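# Minimax Generalization Rates of Nonsmooth Stochastic Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Known dimension-independent excess risk bounds for stochastic compositional optimization (SCO) need a smooth outer function or convexity of every layer. We determine what is achievable when the layers are merely Lipschitz and only the population objective is convex. Take the unit ball of $\mathbb R^p$, with $m$ inner samples and $n\ge m$ outer samples. For $m\le p/\log^2(ep)$, we prove that the minimax excess risk over all learning algorithms is, up to absolute constants,
$$\min\{1,\ p^{1/6}m^{-1/3}\}.$$
In high dimension the sample complexity is therefore $\Theta(\sqrt p/\varepsilon^3)$. No algorithm has a dimension-independent guarantee, but learning is possible with far fewer samples than parameters. For unequal sample sizes, we locate the threshold for learning at $m\min\{n,m\}\approx p$, up to logarithms. We also show that algorithms making polynomially many oracle calls need $\Omega(p/\log p)$ inner samples.

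## 1 Introduction

Stochastic compositional optimization is the problem
$$\min_{x\in\mathcal X}\Big\{F(x)=f(g(x))=\mathbb E_\nu\big[f_\nu\big(\mathbb E_\omega[g_\omega(x)]\big)\big]\Big\},\tag{1}$$
where $\mathcal X\subset\mathbb R^p$ is convex, $g_\omega:\mathcal X\to\mathbb R^d$ and $f_\nu:\mathbb R^d\to\mathbb R$. Examples include policy evaluation, risk-averse learning and AUC maximization. A learner receives $n$ outer functions and $m$ inner functions, and is judged by the population objective $F$.

Yang, Wei, Yang and Ying (2023) began the stability analysis of algorithms for (1). They showed that SCGD and SCSC reach excess risk $O(n^{-1/2}+m^{-1/2})$ in every dimension, provided that $f_\nu$ is smooth and its composition with the empirical inner function is smooth and convex. They asked what happens when the inner and outer functions are nonsmooth and nonconvex, as ReLU networks are.

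We study this question under the convexity hypothesis of Wang, Fang and Liu (2017), which is that $F$ itself is convex. Without composition, this hypothesis is enough. One pass of SGD has excess risk $O(n^{-1/2})$ for Lipschitz losses with a convex mean, even when the individual losses are nonsmooth and nonconvex. We show that one inner expectation changes the dependence on both the dimension and the sample size.

**Our Contributions.**

- We prove that every algorithm has worst-case excess risk $\Omega(\min\{1,p^{1/6}m^{-1/3},p^{1/3}m^{-1/2}\})$. This holds even if the learner knows the outer function, sees each sampled function in full and has unlimited computation.

- We construct an estimator with excess risk $O\big((p/(m\min\{n,m\}))^{1/6}\big)$ for $m\le p/\log^2(ep)$, independently of $d$. For $n\ge m$ this matches the lower bound up to a constant. Uniform convergence bounds are vacuous throughout this range.

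- We show that the product $mn$ must be at least of order $p/\log p$. We also show that learning with $m\ll p/\log p$ requires superpolynomially many oracle calls.

### 1.1 Related Work

**Stochastic Compositional Optimization.** Wang, Fang and Liu (2017) introduced SCGD and proved a dimension-free rate for convex $F$ and smooth $f$. Chen, Sun and Yin (2021) introduced SCSC, and Jiang et al. (2022) obtained optimal rates for smooth layers. Zhang and Lan (2020) allow nonsmooth layers. They require each layer to be convex, and the outer layer to be monotone unless the inner one is affine. Ruszczyński (2021) proves asymptotic convergence for nonsmooth nonconvex layers. Hu, Chen and He (2020) analyze empirical risk minimization (ERM) by covering arguments, which need a sample size at least linear in $p$.

**Generalization in the Non-Compositional Setting.** Convex Lipschitz problems are learnable in every dimension (Shalev-Shwartz et al., 2009), although ERM may need $\Omega(p)$ samples (Feldman, 2016; Burla and Livni, 2026). Like Feldman's construction, our lower bounds use exponentially many nearly orthogonal directions, but they apply to all learners. Hiding a descent direction below a noise level is an idea from oracle lower bounds for approximately convex functions (Singer and Vondrák, 2015; Risteski and Li, 2016).

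**Techniques.** Our estimator uses several known devices:

- randomized smoothing (Duchi, Bartlett and Wainwright, 2012);
- anytime averaging (Cutkosky, 2019) together with a corrected moving average, a pairing used by Levy (2023);
- proximal point steps (Rockafellar, 1976);
- randomized multilevel debiasing (Blanchet and Glynn, 2015).

Lemma 1 below uses a Gaussian change of measure in the PAC-Bayesian style of Catoni and Giulini (2017).

**Organization of the Paper.** Section 2 defines the problem and the estimator. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Problem Setting

**Target of Generalization Analysis.** Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^p$. The training set $S$ consists of two independent i.i.d. samples, $f_{\nu_1},\dots,f_{\nu_n}$ and $g_{\omega_1},\dots,g_{\omega_m}$. Random functions are jointly measurable and have finite means. We write $N=\min\{n,m\}$ and use $\Pi$ for Euclidean projection. The letters $c,C$ denote positive absolute constants that may change from line to line.

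**Assumption 1.**

1. Every $f_\nu$ and every $g_\omega$ is $1$-Lipschitz.
2. $\mathbb E_\omega\|g_\omega(x)-g(x)\|^2\le1$ for all $x\in\mathcal X$.
3. $F$ is convex on $\mathcal X$.

The unit constants are a normalization. For Lipschitz constants $L_f,L_g$, radius $R$ and variance at most $L_g^2R^2$, all risks are multiplied by $L_fL_gR$.

**Definition 1 (Minimax Excess Risk).** With $x_*$ a minimizer of $F$, let
$$\mathcal E_{p,d}(n,m)=\inf_A\ \sup\ \mathbb E_{S,A}\big[F(A(S))-F(x_*)\big].$$
The infimum is over all randomized algorithms with output in $\mathcal X$. The supremum is over all instances satisfying Assumption 1.

**Remark 1.** The chain rule requires $\nabla f$ at the unknown point $g(x)$. If $f$ is nonsmooth, an accurate estimate of $g(x)$ may say nothing about that gradient. We will instead recover subgradients from function values on a small ball.

**Optimization Algorithm.** Let $\varepsilon=2^{-J}$ be the smallest integer power of two satisfying
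$$\varepsilon^6\ge 16\cdot10^8\,\frac{p}{mN}.\tag{2}$$
If $\varepsilon>1/4$, output $0$. Otherwise put $\mathcal X_0=(1-3\varepsilon)\mathcal X$, $T=\varepsilon^{-2}$ and $B=\lfloor m/(2T)\rfloor$. For $0\le j\le J$, put
$$\kappa_j=4^{-j}\sqrt m,\qquad b_j=16^j\Big\lceil \frac{10^8p}{m\varepsilon^2}\Big\rceil,\qquad \pi_j=\min\{1,2^{J-3j}\}.$$
Let $z$ have law $\mathcal N(0,\varepsilon^2I/p)$ conditioned on $\|z\|\le2\varepsilon$. By Markov's inequality, this event has probability at least $3/4$.

**Algorithm 1.**

1. Draw i.i.d. levels $L_1,\dots,L_T\in\{0,\dots,J\}$ with $\mathbb P(L_t\ge j)=\pi_j$. Redraw the whole sequence until $\sum_t\sum_{j\le L_t}b_j\le N/2$. Set $x_0=w_1=0$ and $y_0\equiv0$.
2. For $t=1,\dots,T$:
   - **Average.** Set $x_t=(1-1/t)x_{t-1}+w_t/t$.
   - **Track.** Let $\bar g$ be the average of $B$ unused inner functions. Define the function
     $$y_t(z)=\bar g(x_t+z)+(1-1/t)\big(y_{t-1}(z)-\bar g(x_{t-1}+z)\big).$$
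   - **Refine.** Set $\hat s_{-1}=0$. For $j=0,\dots,L_t$, let $\hat f$ and $\hat g$ be averages of $b_j$ unused outer and inner functions, and set
     $$\hat\phi_j(v)=\mathbb E_z\Big[\hat f\big(y_t(z)+\hat g(x_t+z+v)-\hat g(x_t+z)\big)-\hat f(y_t(z))\Big],$$
     $$\hat v_j\in\arg\min_{\|v\|\le\varepsilon}\Big\{\hat\phi_j(v)-\langle\hat s_{j-1},v\rangle+\frac{\kappa_j}2\|v\|^2\Big\},\qquad \hat s_j=\hat s_{j-1}-\kappa_j\hat v_j.\tag{3}$$
   - **Update.** Set $G_t=\sum_{j\le L_t}(\hat s_j-\hat s_{j-1})/\pi_j$ and $w_{t+1}=\Pi_{\mathcal X_0}(w_t-\varepsilon G_t)$.
3. Output $A(S)=x_T$.

The tracking step is the SCSC recursion, run for every $z$ at once. The objective in (3) is continuous, so a measurable minimizer exists.

## 3 Minimax Rates and Generalization

Table 1 compares our rate with earlier guarantees.

*Table 1: Excess risk for $n=m$.*

| Outer function | Convexity assumed | Excess risk | Source |
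|---|---|---|---|
| Smooth | $F$ | $O(m^{-1/4})$ | Wang et al. (2017) |
| Smooth | Empirical compositions, also smooth | $O(m^{-1/2})$ | Yang et al. (2023) |
| Lipschitz | Each layer, with monotonicity | $O(m^{-1/2})$ | Zhang and Lan (2020) |
| Lipschitz | None | $\tilde O(\sqrt{p/m})$ | Hu et al. (2020) |
| Lipschitz | $F$ | $\Theta(\min\{1,p^{1/6}m^{-1/3}\})$ for $m\le p/\log^2(ep)$ | Corollary 1 |

### 3.1 Upper Bound

**Theorem 1 (Excess Risk Bound).** Suppose that Assumption 1 holds and $m\le p/\log^2(ep)$. For all $n$ and $d$, Algorithm 1 satisfies
$$\mathbb E_{S,A}\big[F(A(S))-F(x_*)\big]\le C\Big(\frac{p}{m\min\{n,m\}}\Big)^{1/6}.$$

The proof is in Appendix B.

**Remark 2.** The exponent has a simple explanation. Values of $g$ are known to accuracy $m^{-1/2}$, so a slope $\varepsilon$ becomes visible at distance $1/(\varepsilon\sqrt m)$. Shifting the smoothing distribution that far costs relative entropy about $p/(m\varepsilon^4)$. This quantity takes the place of the dimension in a local deviation bound. Estimating slopes to accuracy $\varepsilon$ then requires $N\varepsilon^2\gtrsim p/(m\varepsilon^4)$. Tracking and random levels allow all $\varepsilon^{-2}$ iterations to run within a constant multiple of this budget.

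### 3.2 Lower Bounds

**Theorem 2 (Lower Bound, Inner Sample).** For all $n,m,p$ and all $d\ge3p$,
$$\mathcal E_{p,d}(n,m)\ge c\min\Big\{1,\ \frac{p^{1/6}}{m^{1/3}},\ \frac{p^{1/3}}{m^{1/2}}\Big\}.$$
The bound holds with one deterministic outer function that is known to the learner.

The proof is in Appendix C.1. For $m\le p$ the third term is at least the second, so the two theorems give our main result.

**Corollary 1 (Minimax Rate).** If $n\ge m$, $d\ge3p$ and $m\le p/\log^2(ep)$, then
$$\mathcal E_{p,d}(n,m)\asymp\min\{1,\ p^{1/6}m^{-1/3}\}.$$

**Remark 3.** By discarding samples, the same rate holds up to a factor $O(\log^{2/3}(ep))$ for all $m\le p$. Theorem 2 also shows that no stability argument can give a vanishing dimension-free excess risk bound under Assumption 1. This is consistent with Yang et al. (2023), who also assume smoothness and convexity of the empirical compositions.

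For $m\le\sqrt p$, Theorem 2 gives constant excess risk. The next theorem describes two obstacles that remain above this threshold. An oracle call returns the value and any local derivative information of one sampled function at one point.

**Theorem 3 (Lower Bounds, Outer Sample and Oracle Calls).** There is an absolute $c>0$ such that the following hold for $m\ge\sqrt p$ and $d\ge2p$, even when $F$ is linear.

1. If $mn\log(ep)\le cp$, then $\mathcal E_{p,d}(n,m)\ge1/48$.
2. For any $n$, suppose that an algorithm accesses $S$ through at most $M\ge1$ oracle calls. If $\log(2Mp)\le cp/m$, its worst-case expected excess risk is at least $1/48$.

The proof is in Appendix C.2.

**Remark 4.** Theorems 1, 2 and 3(1) place the threshold for learning at $m\min\{n,m\}\approx p$, up to logarithms. Algorithm 1 is not computationally efficient, and Theorem 3(2) shows that this cannot be avoided. For example, with $n=m=p^{3/4}$ the minimax risk is $\Theta(p^{-1/12})$, but reaching risk below $1/48$ takes $\exp(\Omega(p^{1/4}))$ oracle calls.

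## 4 Conclusion

For Lipschitz compositional problems with a convex population objective, the high-dimensional sample complexity is $\Theta(\sqrt p/\varepsilon^3)$. Polynomially many oracle calls do not suffice to attain it.

Two regimes remain open. For $n\ge m\gg p$, the minimax risk lies between $\Omega(p^{1/3}/\sqrt m)$ and the covering bound $\tilde O(\sqrt{p/m})$. For $n\ll m$, we have found the threshold for learning but not the exact rate beyond it.

## References

- R. Baraniuk, M. Davenport, R. DeVore and M. Wakin (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*
- J. Blanchet and P. Glynn (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference.*
- T. Burla and R. Livni (2026). All ERMs can fail in stochastic convex optimization. arXiv:2602.08350.
- O. Catoni and I. Giulini (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv preprint.
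- T. Chen, Y. Sun and W. Yin (2021). Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. *IEEE Trans. Signal Process.*
- A. Cutkosky (2019). Anytime online-to-batch, optimism and acceleration. *ICML.*
- J. Duchi, P. Bartlett and M. Wainwright (2012). Randomized smoothing for stochastic optimization. *SIAM J. Optim.*
- V. Feldman (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS.*
- Y. Hu, X. Chen and N. He (2020). Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM J. Optim.*
- W. Jiang, B. Wang, Y. Wang, L. Zhang and T. Yang (2022). Optimal algorithms for stochastic multi-level compositional optimization. *ICML.*
- K. Levy (2023). $\mu^2$-SGD: stable stochastic optimization via a double momentum mechanism. arXiv preprint.
- A. Risteski and Y. Li (2016). Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS.*
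- R. T. Rockafellar (1976). Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*
- A. Ruszczyński (2021). A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization. *SIAM J. Control Optim.*
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan (2009). Stochastic convex optimization. *COLT.*
- Y. Singer and J. Vondrák (2015). Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS.*
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- M. Wang, E. Fang and H. Liu (2017). Stochastic compositional gradient descent. *Math. Program.*
- M. Yang, X. Wei, T. Yang and Y. Ying (2023). Stability and generalization of stochastic compositional gradient descent algorithms. arXiv preprint.
- Z. Zhang and G. Lan (2020). Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076.

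## A Technical Lemmas

We use four standard facts.

- **McShane extension.** A real Lipschitz function on a subset of $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant.
- **Change of measure.** $\mathbb E_\mu h\le\mathrm{KL}(\mu\|\gamma)+\log\mathbb E_\gamma e^h$ for bounded measurable $h$.
- **Matrix Rademacher series** (Tropp, 2012). For fixed $k_1\times k_2$ matrices $A_1,\dots,A_b$ of operator norm at most $1$ and independent uniform signs $\sigma_i$,
$$\mathbb P\Big(\Big\|\sum_i\sigma_iA_i\Big\|_{\rm op}\ge u\Big)\le(k_1+k_2)e^{-u^2/(2b)}.$$
- **Fano's inequality for lists.** Let $\theta$ be uniform on a set of size $2^K$. Suppose that each data law $P_\theta$ satisfies $\mathrm{KL}(P_\theta\|P_0)\le\mathcal I$ for a common $P_0$. Any list $\mathcal L$ of size at most $\ell<2^K$ computed from the data satisfies
$$\mathbb P(\theta\in\mathcal L)\le\frac{\mathcal I+\log2}{\log(2^K/\ell)}.\tag{4}$$

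The first lemma shows that, after smoothing, the factor $\sqrt p$ in a local deviation bound multiplies only the square of the distance.

**Lemma 1.** Let $h_1,\dots,h_b$ be i.i.d. random $1$-Lipschitz maps from $\mathcal X$ to a Euclidean space, with mean $h$. Put $e=\frac1b\sum_ih_i-h$ and fix $x\in\mathcal X_0$. There is a random variable $\Lambda\ge0$ with $\mathbb E\Lambda\le\log(4bp)$ such that, simultaneously for all $\|v\|\le\varepsilon$,
$$\mathbb E_z\|e(x+z+v)-e(x+z)\|\le\frac{3}{\varepsilon}\sqrt{\frac pb}\,\|v\|^2+4\sqrt{\frac\Lambda b}\,\|v\|.$$

*Proof.* Let $W(u)=\|\nabla e(u)\|_{\rm op}$ at interior points of $\mathcal X$ where $e$ is differentiable, and let $W(u)=0$ elsewhere. By the theorems of Rademacher and Fubini, for almost every $u\in\mathcal X$ the Jacobians $A_i=\nabla h_i(u)$ exist almost surely. By dominated convergence, their mean is $\nabla h(u)$.

Fix such a $u$. Symmetrization gives
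$$\mathbb E e^{bW(u)^2/16}\le\mathbb E\exp\Big(\frac1{4b}\Big\|\sum_i\sigma_iA_i\Big\|_{\rm op}^2\Big).$$
Condition on the $A_i$. Their ranges span a space of dimension at most $bp$, so the matrix tail bound applies with $k_1+k_2\le2bp$. The exponential on the right therefore exceeds $a\ge1$ with probability at most $2bp/a^2$, and its mean is at most $1+2bp$.

Let $\gamma=\mathcal N(x,\varepsilon^2I/p)$ and $\Lambda=\log\big(\frac43\int e^{bW^2/16}d\gamma\big)$. Jensen's inequality gives $\mathbb E\Lambda\le\log(4bp)$.

For $s\in[0,1]$, the law of $x+z+sv$ has relative entropy with respect to $\gamma$ at most
$$\log\frac43+\frac p{2\varepsilon^2}\mathbb E_z\big[\|z+sv\|^2-\|z\|^2\big]\le\log\frac43+\frac{p\|v\|^2}{2\varepsilon^2},$$
since $\mathbb Ez=0$. By change of measure, for every $v$ and $s$,
$$\mathbb E_zW(x+z+sv)^2\le\frac{16}b\Big(\frac{p\|v\|^2}{2\varepsilon^2}+\Lambda\Big).$$
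For each $v$ and almost every $z$, we have $\|e(x+z+v)-e(x+z)\|\le\|v\|\int_0^1W(x+z+sv)\,ds$. Take $\mathbb E_z$ and apply the Cauchy–Schwarz inequality. ∎

Approximate subgradients of a nonsmooth function can be far apart. The next lemma shows that (3) selects them consistently across levels.

**Lemma 2.** Let $\phi$ be convex and $1$-Lipschitz on $\{\|v\|\le\varepsilon\}$, with $\phi(0)=0$. Suppose that $D\ge1/\kappa_0$ and
$$|\hat\phi_j(v)-\phi(v)|\le D+\kappa_j\|v\|^2/800\qquad(\|v\|\le\varepsilon,\ 0\le j\le J).\tag{5}$$
Then the sequence (3) satisfies $\|\hat s_j-\hat s_{j-1}\|\le30\sqrt{D\kappa_j}$. Moreover, there is a vector $s$ with $\|s-\hat s_J\|\le6\sqrt{D\kappa_J}$ and
$$\phi(v)\ge\langle s,v\rangle-36(J+1)D\qquad(\|v\|\le\varepsilon).$$

*Proof.* Extend $\phi$ by $+\infty$ outside the ball. Let $v_j$ be the minimizer in (3) when $\hat\phi_j$ is replaced by $\phi$, with the same $\hat s_{j-1}$. Then $s_j:=\hat s_{j-1}-\kappa_jv_j$ lies in $\partial\phi(v_j)$.

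Write $u_j=\sqrt{D/\kappa_j}$ and $e_j=\|\hat v_j-v_j\|$. Strong convexity and (5) give
$$\frac{\kappa_j}2e_j^2\le2D+\frac{\kappa_j}{800}\big(\|\hat v_j\|^2+\|v_j\|^2\big).$$
Hence $e_j\le2u_j+(2\|v_j\|+e_j)/20$, which implies
$$e_j\le3u_j+\|v_j\|/8.\tag{6}$$

For $j\ge1$, let $\zeta_j=\hat s_{j-1}-s_{j-1}$. Then $\|\zeta_j\|=4\kappa_je_{j-1}$ and $s_j-s_{j-1}=\zeta_j-\kappa_jv_j$. Monotonicity of $\partial\phi$ yields
$$\langle v_j-\zeta_j/\kappa_j,\ v_j-v_{j-1}\rangle\le0.$$
So $v_j$ lies in the ball whose diameter joins $\zeta_j/\kappa_j$ and $v_{j-1}$. With (6), this gives
$$\|v_j\|\le\|v_{j-1}\|+4e_{j-1}\le\tfrac32\|v_{j-1}\|+12u_{j-1}.$$
Comparison with $v=0$ shows that $\|v_0\|\le2/\kappa_0\le2u_0$. Since $u_j=2u_{j-1}$, induction gives $\|v_j\|\le24u_j$. Thus $e_j\le6u_j$ and $\|\hat v_j\|\le30u_j$. These are the two norm bounds, with $s=s_J$.

It remains to bound the convex conjugate $\phi^*(s_J)$. First,
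$$\phi^*(s_0)=-\kappa_0\|v_0\|^2-\phi(v_0)\le\|v_0\|\le2D.$$
Next, $v_j\in\partial\phi^*(s_j)$, so
$$\phi^*(s_j)-\phi^*(s_{j-1})\le\langle v_j,\zeta_j-\kappa_jv_j\rangle\le\frac{\|\zeta_j\|^2}{4\kappa_j}=\kappa_{j-1}e_{j-1}^2\le36D.$$
Summing over $j$ completes the proof. ∎

The remaining two lemmas are used for the lower bounds.

**Lemma 3.** There is an absolute $C_0\ge1$ with the following property. Let $K\ge1$ be an integer with $\tau:=C_0\sqrt{K/p}\le1/10$. Then there is a set $\Theta$ of $2^K$ unit vectors in $\mathbb R^p$ such that the Gram matrix of each $I\subset\Theta$ with $|I|\le\tau^{-2}$ satisfies
$$\|\mathrm{Gram}(I)-\mathrm{Id}\|_{\rm op}\le\tau\sqrt{|I|}/10\le1/10.\tag{7}$$
Consequently, for $w\in\mathbb R^p$ and $\lambda>0$ with $\lambda\ge2\tau\|w\|$,
$$\#\{v\in\Theta:|\langle v,w\rangle|\ge\lambda\}\le1.1\,\|w\|^2/\lambda^2.\tag{8}$$

*Proof.* Draw the vectors independently and uniformly from $\{\pm p^{-1/2}\}^p$. For a fixed set of $k$ indices and $u\le1$, the Gram error exceeds $u$ with probability at most $2\cdot9^ke^{-cpu^2}$. This is the usual restricted isometry argument, namely Bernstein's inequality on a $1/4$-net of the sphere in $\mathbb R^k$ (compare Baraniuk et al., 2008).

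Take $u=\tau\sqrt k/10$, so that $pu^2=C_0^2Kk/100$. There are at most $2^{Kk}$ sets of size $k$. A union bound over the sets and over $k$ proves (7) for large $C_0$.

By (7), any $k\le\tau^{-2}$ of the vectors counted in (8) satisfy $k\lambda^2\le1.1\|w\|^2$. This forces $k\le0.275\tau^{-2}<\lfloor\tau^{-2}\rfloor$. The whole counted set therefore has fewer than $\lfloor\tau^{-2}\rfloor$ elements, and (8) follows. ∎

**Lemma 4.** Let $|\Theta|=2^K$ with $1\le K\le m$, and put $\beta=\sqrt{K/(16m)}$. There are laws for a random unit vector $\xi\in\mathbb R^{8K}$, indexed by $\theta\in\Theta$, whose means satisfy
$$\|\mu_\theta-\mu_{\theta'}\|\ge\frac1{12\sqrt m}\qquad(\theta\ne\theta').$$
Each has relative entropy at most $\beta^2$ with respect to a common law.

*Proof.* The Gilbert–Varshamov bound gives words $u_\theta\in\{\pm1\}^{8K}$ at pairwise Hamming distance at least $2K$. Choose a coordinate $i$ uniformly. Let $\xi$ be the $i$-th basis vector times a random sign of mean $\beta u_{\theta,i}$. Then $\mu_\theta=\beta u_\theta/(8K)$, so distinct means are at distance at least $\beta/\sqrt{8K}=1/\sqrt{128m}$. The $\chi^2$-divergence from the law with an unbiased sign is $\beta^2$, and it bounds the relative entropy. ∎

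## B Proof for the Upper Bound

We prove Theorem 1. By (2), it suffices to bound the expected excess risk by $C\varepsilon$. This is immediate if $\varepsilon>1/4$, so assume $\varepsilon\le1/4$.

### B.1 Sample Budget

Since $N\le m\le p$, (2) gives $T\le\varepsilon^{-6}\le m/4$. Hence $B\ge m/(4T)$, and tracking uses at most $m/2$ inner samples. Without redrawing, the expected number of samples of each kind used for refinement is
$$T\sum_j\pi_jb_j\le4^Jb_0\sum_{j\le J}2^{J+j}\le2\cdot16^Jb_0\le\frac{4\cdot10^8p}{m\varepsilon^6}\le\frac N4.$$
A draw in Step 1 is thus accepted with probability at least $1/2$, and the algorithm never runs out of data.

Excess risk is nonnegative, so conditioning on acceptance at most doubles its expectation. We may therefore analyze the process with independent levels and an unlimited supply of samples. For the analysis, we generate all of $\hat s_0,\dots,\hat s_J$ at each iteration, independently of $L_t$.

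### B.2 Subgradient Estimation

Fix $z$, and let $e=\bar g-g$ be the error of the tracking batch at time $t$. The sequence $t(y_t(z)-g(x_t+z))$ is a martingale with increments
$$e(x_t+z)+(t-1)\big(e(x_t+z)-e(x_{t-1}+z)\big).$$
We have $(t-1)\|x_t-x_{t-1}\|\le2$. By Assumption 1, each increment has $L^2$ norm at most $3/\sqrt B$. Therefore $\Delta_t:=\mathbb E_z\|y_t(z)-g(x_t+z)\|$ satisfies
$$\mathbb E\Delta_t\le\frac3{\sqrt{tB}}\le6\sqrt{\frac T{tm}}.\tag{9}$$

Let $\Phi(x)=\mathbb E_zF(x+z)$, which is convex and $1$-Lipschitz on $(1-2\varepsilon)\mathcal X$. Fix $t$ and put $\phi(v)=\Phi(x_t+v)-\Phi(x_t)$. At level $j$, define $e_j=\hat g-g$ and $e_j'=\hat f\circ g-F$. Since $\hat f$ is $1$-Lipschitz,
$$\begin{aligned}|\hat\phi_j(v)-\phi(v)|\le2\Delta_t&+\mathbb E_z\|e_j(x_t+z+v)-e_j(x_t+z)\|\\&+\mathbb E_z|e_j'(x_t+z+v)-e_j'(x_t+z)|.\end{aligned}$$

The batches are independent of $x_t$. We apply Lemma 1 conditionally on $x_t$, once to the maps $g_\omega$ and once to the maps $f_\nu\circ g$. Call the resulting variables $\Lambda_j$ and $\Lambda_j'$. Our parameters and the AM–GM inequality give
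$$\frac3\varepsilon\sqrt{\frac p{b_j}}\le\frac{\kappa_j}{3200},\qquad 4\sqrt{\frac\Lambda{b_j}}\|v\|\le\frac{\kappa_j}{3200}\|v\|^2+\frac{12800\Lambda}{b_j\kappa_j}.$$
Thus (5) holds with
$$D_t=\frac1{\sqrt m}+2\Delta_t+12800\sum_{j=0}^J\frac{\Lambda_j+\Lambda_j'}{b_j\kappa_j}.$$
Here $b_j\kappa_j=4^jb_0\sqrt m$ and $b_0\ge p/m\ge\log^2(ep)$. The last term therefore has expectation at most $C\log(4b_0p)/(b_0\sqrt m)\le C/\sqrt m$. Together with (9), this gives
$$\sqrt m\,\mathbb ED_t\le C\sqrt{T/t}.\tag{10}$$

Let $s^{(t)}$ be the vector from Lemma 2, and put $\Gamma_t=36(J+1)D_t$. Convexity along rays from $x_t$ extends the inequality of that lemma to all $u\in\mathcal X_0$:
$$\Phi(u)\ge\Phi(x_t)+\langle s^{(t)},u-x_t\rangle-\Gamma_t\big(1+\|u-x_t\|/\varepsilon\big).\tag{11}$$

Averaging over $L_t$ alone gives $\mathbb E_{L_t}G_t=\hat s_J$. Since $\kappa_J=\varepsilon^2\sqrt m$, Lemma 2 and (10) imply
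$$\mathbb E\|\mathbb E_{L_t}G_t-s^{(t)}\|\le C\varepsilon(T/t)^{1/4}.\tag{12}$$
By Minkowski's inequality and Lemma 2,
$$\big(\mathbb E_{L_t}\|G_t\|^2\big)^{1/2}\le30\sum_j\sqrt{\frac{D_t\kappa_j}{\pi_j}}\le30\,(\sqrt mD_t)^{1/2}\sum_{j=0}^J\big(2^{-j}+2^{(j-J)/2}\big).$$
The last sum is at most $6$, so
$$\mathbb E\|G_t\|^2\le C\sqrt{T/t}.\tag{13}$$

### B.3 Excess Risk

Let $u=(1-3\varepsilon)x_*$. Expanding $\|w_{t+1}-u\|^2$ and telescoping gives
$$\sum_t\langle G_t,w_t-u\rangle\le\frac1{2\varepsilon}+\frac\varepsilon2\sum_t\|G_t\|^2.$$
The point $w_t$ does not depend on $L_t$. By (12), (13) and $T=\varepsilon^{-2}$,
$$\mathbb E\sum_t\langle s^{(t)},w_t-u\rangle\le C\varepsilon T.$$

Add (11) at $u$ to $t-1$ times (11) at $x_{t-1}$. Using $tx_t-(t-1)x_{t-1}=w_t$, we get
$$t\Phi(x_t)-(t-1)\Phi(x_{t-1})-\Phi(u)\le\langle s^{(t)},w_t-u\rangle+(t+4/\varepsilon)\Gamma_t.$$
We have $t+4/\varepsilon\le2T$. Summing over $t$, dividing by $T$ and using (10) yields
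$$\mathbb E\Phi(x_T)-\Phi(u)\le C\varepsilon+\frac{C(J+1)}{\varepsilon^2\sqrt m}.$$
Since $2^{6J}\le p$, we have $J+1\le C\log(ep)$. Also, (2) and the hypothesis on $m$ give $\varepsilon^3\ge\sqrt p/m\ge\log(ep)/\sqrt m$. The last term is therefore at most $C\varepsilon$.

Finally, $F(x_T)\le\Phi(x_T)$ by Jensen's inequality, and $\Phi(u)\le F(x_*)+5\varepsilon$ by Lipschitz continuity. This proves Theorem 1. ∎

## C Proofs for the Lower Bounds

### C.1 Proof of Theorem 2

We build convex risks $F_\theta$ with a hidden minimizer $\theta$. At any given point, all but a few of these risks agree up to $O(m^{-1/2})$. The offset from Lemma 4 will account for the small differences, and a sparse noisy signal will account for the others.

**Parameters.** For a small absolute $c_1>0$, let
$$K=\big\lfloor c_1\min\{m,(pm)^{1/3},p^{2/3}\}\big\rfloor.$$
If $K<11$, the claimed bound is $O(m^{-1/2})$. It then follows from the classical two-point bound, with $f(y)=y_1$ and $g_\omega(x)=(\omega x_1,0,\dots,0)$ for a sign $\omega$ of mean $\pm1/(4\sqrt m)$.

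Assume $K\ge11$. Take $\tau,\Theta$ from Lemma 3 and $\beta,\mu_\theta$ from Lemma 4, and put $\rho=\max\{\beta,10\tau\}$. We have
$$\tau\beta\sqrt K=\frac{C_0K^{3/2}}{4\sqrt{pm}},\qquad\tau^2\sqrt K=\frac{C_0^2K^{3/2}}p.$$
A small enough $c_1$ therefore ensures
$$\tau\le1/10,\qquad\rho\le1,\qquad\beta\tau\rho\le m^{-1/2}.\tag{14}$$
It suffices to prove a lower bound of $c\beta$.

**Step 1: a sparse Lipschitz decomposition.** Define
$$Q=\mathrm{conv}(\Theta\cup\{0\}),\qquad U=\{x:\mathrm{dist}(x,Q)\le\rho/2\},$$
$$P=\{w:\langle v,w\rangle\le1\text{ for all }v\in\Theta\},\qquad H(x)=\max_{w\in P}\Big\{\langle w,x\rangle-\frac{\rho^2}2\|w\|^2\Big\}.$$
The maximizer is $w(x)=\Pi_P(x/\rho^2)$. Its optimality condition reads
$$x-\rho^2w(x)=\sum_{v\in\Theta}a_v(x)v,\tag{15}$$
where $a_v(x)\ge0$, and $a_v(x)=0$ unless $\langle v,w(x)\rangle=1$.

Let $x\in U$. Pairing (15) with $w(x)$ gives
$$\rho^2\|w(x)\|^2\le\langle w(x),x\rangle\le1+\rho\|w(x)\|/2,$$
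so $\|w(x)\|\le1.3/\rho$. By (8), the set $I(x)=\{v:\langle v,w(x)\rangle\ge1/2\}$ has at most $8/\rho^2\le0.08\tau^{-2}$ elements. By (7), the coefficients $a_v(x)$ are unique. Put
$$\psi_v(x)=a_v(x)+\big(|\langle v,\rho^2w(x)\rangle|-3\tau\rho\big)_+.$$
By (8), the second term is nonzero for at most $0.21\tau^{-2}$ vectors $v$. Thus (7) applies to the union of the supports of $\psi(x)$ and $\psi(x')$, for any $x,x'\in U$.

Both $x\mapsto\rho^2w(x)=\Pi_{\rho^2P}(x)$ and $x\mapsto x-\rho^2w(x)$ are $1$-Lipschitz. Hence
$$\|\psi(x)-\psi(x')\|_2\le\big(0.9^{-1/2}+1.1^{1/2}\big)\|x-x'\|.$$
Extend $\psi$ to $\mathbb R^p$ by composing with $\Pi_U$. One more use of (7) shows that, for every choice of signs $\sigma_v$,
$$x\mapsto\sum_v\sigma_v\psi_v(x)v\quad\text{is $3$-Lipschitz and vanishes at }0.\tag{16}$$

**Step 2: the convex risks.** For $\theta\in\Theta$, define
$$H_\theta(x)=\max\Big\{\langle w,x\rangle-\frac{\rho^2}2\|w\|^2:\ w\in P,\ \langle\theta,w\rangle\le-1,\ \|w\|\le\frac4\rho\Big\},$$
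$$F_\theta(x)=\beta\max\Big\{H_\theta(x),\ \frac8\rho\,\mathrm{dist}(x,Q)-1\Big\}.$$
The function $F_\theta$ is convex, and it is $8$-Lipschitz because $\beta\le\rho$. The point $w=-\theta$ is feasible, and $H_\theta(\theta)\le-1$. Therefore
$$F_\theta(\theta)=-\beta,\qquad F_\theta(x)\ge-\beta\big(\langle\theta,x\rangle+1/2\big).\tag{17}$$

We claim that for all $x,\theta,\theta'$,
$$|F_\theta(x)-F_{\theta'}(x)|\le2\beta\big(\psi_\theta(x)+\psi_{\theta'}(x)\big)+10m^{-1/2}.\tag{18}$$
We always have $H_\theta(x)\le1+4\,\mathrm{dist}(x,Q)/\rho$. So for $x\notin U$ the second term in the definition of $F_\theta$ is the larger one, and the left side of (18) is zero.

Now fix $x\in U$. Write $w=w(x)$, $\alpha=\langle\theta,w\rangle\le1$ and $\lambda=(1+\alpha)_+\le2$. Every feasible point for $H_\theta$ lies in $P$ at distance at least $\lambda$ from $w$. Strong concavity gives
$$H_\theta(x)\le H(x)-\rho^2\lambda^2/2.\tag{19}$$

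For a matching lower bound, let $q$ be the vector in the span of $I(x)\cup\{\theta\}$ with $\langle q,\theta\rangle=1$ and $q\perp I(x)\setminus\{\theta\}$. Write the Gram matrix of $I(x)\cup\{\theta\}$ as $\mathrm{Id}+E$. The matrix $E$ has zero diagonal, and $\|E\|_{\rm op}\le0.3\tau/\rho\le0.03$ by (7). Hence
$$\|q-\theta\|^2=\|q\|^2-1=\big[(\mathrm{Id}+E)^{-1}\big]_{\theta\theta}-1\le\frac{\|E\|_{\rm op}^2}{1-\|E\|_{\rm op}}\le\frac{\tau^2}{10\rho^2}.$$
In particular, $|\langle v,q\rangle|\le|\langle v,\theta\rangle|+\|q-\theta\|\le1/4$ for all $v\in\Theta\setminus\{\theta\}$.

The point $w-\lambda q$ is feasible for $H_\theta$:

- Its inner product with $\theta$ is $\alpha-\lambda\le-1$.
- Its inner products with $I(x)\setminus\{\theta\}$ equal those of $w$.
- Its inner products with the other vectors of $\Theta$ are at most $1/2+2\cdot(1/4)=1$.
- Its norm is at most $1.3/\rho+2.1\le4/\rho$.

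Evaluating the objective at this point and using (15) gives
$$H_\theta(x)\ge H(x)-\lambda a_\theta(x)-\rho^2\lambda^2\|q\|^2/2.\tag{20}$$
Since $|\lambda^2-1|\le3|\alpha|$, (19) and (20) imply
$$\big|H_\theta(x)-H(x)+\rho^2/2\big|\le2a_\theta(x)+\frac{\tau^2}5+\frac32\rho^2|\alpha|\le2\psi_\theta(x)+5\tau\rho.$$
Applying this to $\theta$ and $\theta'$ and using (14) proves (18).

**Step 3: a common outer function.** In instance $\theta$, let $\omega=(\xi,\sigma)$, with $\xi$ as in Lemma 4. The signs $(\sigma_v)_{v\in\Theta}$ are independent of each other and of $\xi$. They have mean zero, except that $\mathbb E\sigma_\theta=\beta$. Define
$$g_\omega(x)=\frac14\Big(x,\ \xi,\ \sum_v\sigma_v\psi_v(x)v\Big).$$
The output dimension is $2p+8K\le3p$, and we pad with zeros if needed. By (16), $g_\omega$ is $1$-Lipschitz and has norm at most $1$ on $\mathcal X$. Its mean is
$$g^\theta(x)=\tfrac14\big(x,\ \mu_\theta,\ \beta\psi_\theta(x)\theta\big).$$

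For $\theta\ne\theta'$, Lemma 4 and (7) give
$$\|g^\theta(x)-g^{\theta'}(x)\|\ge c\big(m^{-1/2}+\beta\psi_\theta(x)+\beta\psi_{\theta'}(x)\big).$$
By (18), it follows that $|F_\theta(x)-F_{\theta'}(x)|\le C\|g^\theta(x)-g^{\theta'}(x)\|$.

The functions $F_{\theta'}$ and $g^{\theta'}$ are Lipschitz with absolute constants, and $\|x-x'\|\le4\|g^\theta(x)-g^{\theta'}(x')\|$. The triangle inequality therefore gives an absolute $C_1$ such that
$$|F_\theta(x)-F_{\theta'}(x')|\le C_1\|g^\theta(x)-g^{\theta'}(x')\|$$
for all $x,x'\in\mathcal X$ and $\theta,\theta'\in\Theta$. By McShane extension, a single $1$-Lipschitz function $f$ satisfies $f\circ g^\theta=F_\theta/C_1$ on $\mathcal X$ for every $\theta$. With $f_\nu=f$, every instance satisfies Assumption 1.

**Step 4: the minimizer stays hidden.** Take as reference law the one in which all signs are unbiased. The inner sample has relative entropy at most $2m\beta^2=K/8$ with respect to it.

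By (8), the list $\{v\in\Theta:\langle v,A(S)\rangle\ge1/4\}$ has at most $32$ elements. For uniform $\theta$, (4) bounds the probability that it contains $\theta$ by
$$\frac{K/8+\log2}{(K-5)\log2}\le\frac12.$$
When it does not contain $\theta$, (17) shows that the excess risk is at least $\beta/(4C_1)$. Some instance therefore has expected excess risk at least $\beta/(8C_1)$. ∎

### C.2 Proof of Theorem 3

Let $K=\lfloor c_2p/m\rfloor$, with $c_2$ small enough that $K\le m$ and $\tau\le1/(10\sqrt m)$. If the constant $c$ in the theorem is small enough, either hypothesis implies $K\ge24$. Take $\Theta$ and $\xi$ from Lemmas 3 and 4, and set $g_\omega(x)=(x,\xi)$. Distinct means $\mu_\theta$ are at distance at least $\tau/2$.

For a subset $\nu\subset\Theta$, define the $2$-Lipschitz function
$$h_\nu(x)=\max_{v\in\nu}(-\langle v,x\rangle-2\tau)_+-\max_{v\in\nu}(\langle v,x\rangle-2\tau)_+,$$
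with $h_\emptyset=0$. In instance $\theta$, the set $\nu$ always contains $\theta$. It contains each other vector independently with probability $r\le\tau^3$, where $r$ is chosen below.

Fix $x\in\mathcal X$. By (8), at most $\tau^{-2}$ vectors satisfy $|\langle v,x\rangle|\ge2\tau$. Thus $h_\nu(x)=h_{\{\theta\}}(x)$ with probability at least $1-\tau$. Also $|h_\nu(x)|\le1$ and $|h_{\{\theta\}}(x)+\langle\theta,x\rangle|\le2\tau$. The function
$$R_\theta(x)=-\langle\theta,x\rangle-\mathbb E_\nu h_\nu(x)$$
is therefore $3$-Lipschitz and satisfies $|R_\theta|\le4\tau$ on $\mathcal X$.

It follows that $(x,\mu_\theta)\mapsto R_\theta(x)$ is $16$-Lipschitz. Let $f_0$ be its McShane extension, and put
$$f_\nu(x,y)=\frac{f_0(x,y)+h_\nu(\Pi_{\mathcal X}x)}{18}.$$
Assumption 1 holds, with $F(x)=-\langle\theta,x\rangle/18$. An output $x$ with $\langle\theta,x\rangle<1/4$ has excess risk at least $1/24$. It remains to show that, for uniform $\theta$, this happens with probability at least $1/2$.

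**Part 1.** Take $r=\tau^3$. As reference law for $\nu$, include every vector independently with probability $r$. Each outer sample has relative entropy $3\log(1/\tau)\le\frac32\log p$. For small $c$, the total relative entropy is at most
$$\frac K{16}+\frac32n\log p\le\frac K8.$$
The list argument in Step 4 of Appendix C.1 now applies.

**Part 2.** Take $r=0$, and reveal $f_0$ and the entire inner sample to the algorithm. Run it with the outer function replaced by $f_0/18$, stopping after at most $M$ calls. List every $v\in\Theta$ such that $|\langle v,\Pi_{\mathcal X}x\rangle|\ge2\tau$, where $x$ is the output or the first component of an outer query.

This list depends only on the inner sample and the algorithm's randomness. By (8), for small $c$ its size is at most
$$(M+1)\tau^{-2}\le2Mp\le2^{K/2}.$$
By (4), it contains $\theta$ with probability at most
$$\frac{K/16+\log2}{(K/2)\log2}\le\frac12.$$
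If it does not contain $\theta$, then $h_{\{\theta\}}\circ\Pi_{\mathcal X}$ vanishes in a neighborhood of every query. The run on the true instance is then identical, and its output satisfies $\langle\theta,x\rangle<2\tau<1/4$. ∎
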